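# Automatic Local Adaptation to Arbitrary Noise in Quantile Regression with a Sobolev Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rates for kernel regularization with the $\epsilon$-insensitive pinball loss usually rest on a noise condition, to which the regularization parameter is tuned. We show that for a suitable kernel neither the condition nor the tuning is needed. Suppose that the $m$ inputs have a density bounded above and below on $[0,1]^n$, and that the quantile function has known Hölder smoothness $\gamma>n/2$. We use a specific Sobolev kernel of order $\gamma/2+n/4$, with $\lambda=m^{-1/2}$ and $0\le\epsilon\le m^{-\gamma/n}$. Without further assumptions on the conditional distributions, we bound the error at each point in terms of the noise near that point. In every $L^r$ with $r<\infty$, this one algorithm is minimax optimal up to a constant over all classes defined by rearrangement-invariant lower bounds on the conditional mass near the quantile. Conversely, for $\epsilon=0$, any other combination of a Sobolev order and a power $\lambda=m^{-\alpha}$, $0<\alpha\le1$, loses a power of $m$ for some noise level. The proof replaces variance-expectation bounds by a local energy inequality iterated over scales.

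## 1. Introduction and Motivation

This paper asks how much a kernel method for quantile regression has to know about the noise.

Let $\rho$ be a Borel probability measure on $X\times\mathbb R$ with marginal $\rho_X$ and conditional distribution functions $F_x$. For $0<\tau<1$, a *quantile function* is a function $f^*=f_{\rho,\tau}$ with
$$F_x(f^*(x)-)\le\tau\le F_x(f^*(x)),\qquad x\in X.\tag{1.1}$$
Xiang, Hu and Zhou [1] estimate it from an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ by
$$f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\psi_\tau^\epsilon(f(x_i)-y_i)+\lambda\|f\|_K^2\Big\}.\tag{1.2}$$
Here $\mathcal H_K$ is the reproducing kernel Hilbert space (RKHS) of a Mercer kernel $K$, and
$$\psi_\tau^\epsilon(t)=(1-\tau)(t-\epsilon)_++\tau(-t-\epsilon)_+$$
is the *$\epsilon$-insensitive pinball loss*. The case $\tau=1/2$ is support vector regression [2]. The case $\epsilon=0$, with loss $\psi_\tau=\psi^0_\tau$, is kernel quantile regression [3].

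The analysis in [1], like that of Steinwart and Christmann [4], assumes that $\rho$ has a quantile of $p$-average type $q$, and it chooses $\lambda$ in terms of the noise exponents. These exponents are unknown in practice. Moreover, a main reason for estimating quantiles is that the conditional distribution changes with $x$. It may be degenerate in one region and have little mass near the quantile in another. Different regions then call for different amounts of smoothing, while (1.2) has only one $\lambda$.

Our goal is to show that one $\lambda$ can nevertheless serve all regions and all noise distributions. The following calculation motivates the choice. Let $f^*$ have smoothness $\gamma$ on $X\subset\mathbb R^n$, and let $\mathcal H_K$ be a Sobolev space of order $s$. Consider a bump of width $\ell$ and height $\ell^\gamma$. In $m$ times the objective (1.2), it costs about $m\lambda\ell^{\,n-2s+2\gamma}$ in penalty. It can gain about $\sqrt{m\ell^n}\,\ell^\gamma$ from the random signs of the residuals, whose law does not depend on the noise. The two quantities agree *at every scale $\ell$* exactly when
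$$\lambda=m^{-1/2},\qquad s=\frac\gamma2+\frac n4.\tag{1.3}$$
With this choice the penalty prefers no scale, and we shall prove that the data select the scale locally.

## 2. Main Results on Approximation

Throughout, $X=[0,1]^n$, and $\rho_X$ has a density with values in $[\kappa^{-1},\kappa]$. We write $\|\cdot\|_r$ for the (quasi-)norm of $L^r_{\rho_X}$. Cubes are closed and parallel to the axes. A cube $Q$ has side $\ell_Q$ and volume $|Q|$.

Fix $\gamma>n/2$ and an integer $N>\gamma$, and let $\Delta_h^N$ be the $N$-th forward difference with step $h$. We always assume that $\rho$ comes with a quantile function $f^*$ in the Hölder–Zygmund ball
$$\Lambda(L)=\{f\in C(X):\ \sup|f|\le L,\ \ |\Delta_h^Nf(x)|\le L|h|^\gamma\text{ whenever }x,x+Nh\in X\}.$$
The outputs need not be bounded or integrable. The number $s$ is given by (1.3), so
$$\frac n2<s<\gamma<2s,\qquad \gamma+\frac n2=n+2\gamma-2s=2s.\tag{2.1}$$

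**Definition 2.1.** For a cube $Q\subseteq X$ put $D(Q)=\{(x,h):x,\,x+Nh\in Q\}$ and
$$[f,g]_Q=\iint_{D(Q)}\Delta_h^Nf(x)\,\Delta_h^Ng(x)\,\frac{dx\,dh}{|h|^{n+2s}}.$$
We let $K$ be the reproducing kernel of the inner product $\langle f,g\rangle_K=\int_Xfg\,dx+[f,g]_X$.

The norm $\|\cdot\|_K$ is a classical equivalent norm on the Sobolev space $H^s(X)$, the restriction of $H^s(\mathbb R^n)$ to $X$ [5, 6]. Since $s>n/2$, $K$ is a Mercer kernel. Unless stated otherwise, $f_{\mathbf z}$ is computed with this kernel.

We describe the noise by the slack in (1.1).

**Definition 2.2.** The *noise modulus* of $\rho$ is
$$\omega(x,t)=\omega_\rho(x,t)=\min\{F_x(f^*(x)+t)-\tau,\ \ \tau-F_x((f^*(x)-t)-)\},\qquad t\ge0.$$

It is nondecreasing in $t$ and takes values in $[0,\bar\tau]$, where $\bar\tau=\min\{\tau,1-\tau\}$. It equals $\bar\tau$ at points without noise.

### 2.1. Rates under Classical Noise Conditions

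For $q\ge1$, consider the condition
$$\omega(x,t)\ge t^{q-1}/g(x),\qquad 0<t\le1.\tag{2.2}$$
A quantile of $p$-average type $q$ in the sense of [1, Definition 2.2] satisfies (2.2) with $g(x)=2^{q-1}(b_xa_x^{q-1})^{-1}\in L^p_{\rho_X}$. We first state what our analysis gives in this familiar case. The algorithm does not depend on $p$, $q$, $g$ or the norm.

**Theorem 2.3.** *Take $\lambda=m^{-1/2}$ and $0\le\epsilon\le m^{-\gamma/n}$. Let $0<r<\infty$, $1\le q<\infty$ and $\nu=\gamma(q-1)+n/2$.*

*(a) If (2.2) holds on $X$ with $\|g\|_p\le G$ for some $0<p\le\infty$, then*
$$\big(\mathbf E\|f_{\mathbf z}-f^*\|_r^r\big)^{1/r}\le Cm^{-\vartheta},\qquad\vartheta=\min\Big\{\frac\gamma{2\nu},\ \frac{\gamma+n/r}{2\nu+2n/p}\Big\},\tag{2.3}$$
*with $C$ independent of $m$. For sufficiently large $G$, no estimator has a better rate uniformly over these measures.*

*(b) If (2.2) holds with a constant $g$ on a neighborhood of $x_0$ in $X$, then*
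$$\big(\mathbf E|f_{\mathbf z}(x_0)-f^*(x_0)|^r\big)^{1/r}=O(m^{-\gamma/(2\nu)}),$$
*whatever the noise is elsewhere.*

For comparison, take $q=2$ and $r=2p/(p+1)$. The exponent in [1, Theorem 2.3] stays below $(p+1)/(2p+4)$ even for $C^\infty$ kernels. For a target in a Sobolev RKHS of order $\gamma$, the exponent in [4] is $(p+1)/(2p+4+pn/\gamma)$. For every $p\in[1,\infty)$, (2.3) gives $\gamma/(2\gamma+n)$, which exceeds the exponent in [4] and tends to $1/2$ as $\gamma\to\infty$. Those papers do allow more general input spaces, marginals and kernels.

### 2.2. Approximation Analysis without Noise Conditions

Every measure $\rho$ determines a local resolution at each sample size.

**Definition 2.4.** The *strength* of a dyadic cube $P\subseteq X$ is
$$S(P)=\sqrt{\frac m{|P|}}\int_P\omega(x,\ell_P^\gamma)\,d\rho_X(x).$$
We call $P$ *weak* if $S(P)\le1$. The maximal weak cubes are called *critical*, and their collection is denoted by $\mathcal P_m(\rho)$. For $r>0$ we put
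$$\mathcal R_{m,r}(\rho)=\Big(\sum_{P\in\mathcal P_m(\rho)}|P|\,\ell_P^{\gamma r}\Big)^{1/r}.$$

The strength compares the number of residual signs changed by a shift of size $\ell_P^\gamma$ on $P$ with the random fluctuation $\sqrt{m|P|}$ of their sum. Since $S(P)\le\kappa\sqrt{m|P|}$, the critical cubes form a finite partition of $X$ up to boundaries, and
$$\ell_P\ge\tfrac12(\kappa^2m)^{-1/n},\qquad P\in\mathcal P_m(\rho).\tag{2.4}$$

Our main result is the following.

**Theorem 2.5.** *Take $\lambda=m^{-1/2}$ and $0\le\epsilon\le m^{-1/2}$, and put $\tilde\epsilon=(\epsilon\sqrt m)^{2\gamma/(2\gamma-n)}$. Let $k,r,A,d\in(0,\infty)$. For every $m$ and every $x_0\in X$,*
$$\big(\mathbf E|f_{\mathbf z}(x_0)-f^*(x_0)|^k\big)^{1/k}\le C\max_{\substack{P\in\mathcal P_m(\rho)\\ \operatorname{dist}(x_0,P)\le d}}\ell_P^\gamma\Big(1+\frac{\operatorname{dist}(x_0,P)}{\ell_P}\Big)^{-A}+C\tilde\epsilon.\tag{2.5}$$
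*Moreover,*
$$\big(\mathbf E\|f_{\mathbf z}-f^*\|_r^k\big)^{1/k}\le C\,\mathcal R_{m,r}(\rho)+C\tilde\epsilon.\tag{2.6}$$
*The constant $C$ depends only on $n,\gamma,N,\kappa,L,k,r,A,d$. The term $\tilde\epsilon$ may be omitted when $\epsilon\le m^{-\gamma/n}$.*

To state the optimality of (2.6), we specify what we mean by a general noise condition.

**Definition 2.6.** Let $\rho$ and $\rho'$ have the same marginal $\rho_X$ and quantile functions in $\Lambda(L)$. We say that $\rho'$ is *no noisier than* $\rho$, written $\rho'\preceq\rho$, if there are random points $x,x'$, each with law $\rho_X$, such that almost surely
$$\omega_{\rho'}(x',t)\ge\omega_\rho(x,t)\quad\text{for all }t\ge0.$$
A set $\mathcal C$ of such measures is a *noise class* if $\rho\in\mathcal C$ and $\rho'\preceq\rho$ imply $\rho'\in\mathcal C$.

Thus a noise class imposes lower bounds on the mass near the quantile, without saying where in $X$ the good points lie. The measures in Theorem 2.3(a) form one. Powers may be replaced by arbitrary growth functions, and the class may depend on $m$.

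**Theorem 2.7.** *Let $0<r<\infty$. For every $\rho$ and $m$,*
$$\inf_{\hat f}\ \sup_{\rho'\preceq\rho}\ \mathbf E_{\rho'}\|\hat f-f_{\rho',\tau}\|_r^r\ge c\,\mathcal R_{m,r}(\rho)^r,\tag{2.7}$$
*where the infimum is over all estimators. Consequently, if $\lambda=m^{-1/2}$ and $0\le\epsilon\le m^{-\gamma/n}$, then for every noise class $\mathcal C$,*
$$\sup_{\rho\in\mathcal C}\mathbf E\|f_{\mathbf z}-f_{\rho,\tau}\|_r^r\le C\inf_{\hat f}\sup_{\rho\in\mathcal C}\mathbf E\|\hat f-f_{\rho,\tau}\|_r^r.\tag{2.8}$$
*The constants $c,C>0$ depend only on $n,\gamma,N,\kappa,L,r,\tau$.*

The next theorem shows that both exponents in (1.3) are forced.

**Theorem 2.8.** *Let $\rho_X$ be uniform. Compute $f_{\mathbf z}$ with $\epsilon=0$, with $\lambda=m^{-\alpha}$ for some $0<\alpha\le1$, and with any kernel $K'$ whose RKHS is $H^{s'}(X)$ with an equivalent norm, $s'>n/2$. Suppose that $(s',\alpha)\ne(s,1/2)$. Then there are $\eta>0$ and measures $\rho_m$ such that, for all large $m$,*
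$$\mathbf E_{\rho_m}\|f_{\mathbf z}-f_{\rho_m,\tau}\|_2^2\ge m^\eta\,\mathcal R_{m,2}(\rho_m)^2.$$
*Under $\rho_m$ the quantile function lies in $\Lambda(L)$, and the noise is independent of $x$ and uniform on an interval of length at most one.*

In particular, the kernel must be rougher than the target. The approximation conditions of [1, 4] make no use of smoothness beyond $f^*\in\mathcal H_K$, so they do not see this regime.

The variance-bound approach was developed further in [7, 8]. Rates under conditions on the conditional density can be found in [9] and its references. Validation attains the rates of [4] without knowledge of the noise exponents [4, Theorem 3.3], but these remain global rates derived from the excess risk.

Local adaptation in robust and quantile regression has been obtained by explicitly selecting local bandwidths or local penalties [10–13]. Pointwise bounds for univariate quantile total variation denoising follow from a min-max formula [14]. Two earlier ideas are close to ours. Belloni and Chernozhukov [15] use the known law of the residual signs to choose an $\ell^1$ penalty. Silverman [16] showed that a smoothing spline has a variable equivalent bandwidth. To our knowledge, the adaptation of (1.2) to the noise under (1.3) is new.

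We do not address adaptation to $\gamma$, which determines the kernel and is assumed known.

### 2.3. Comparison with Least Squares Regularization

Regularized least squares, with a kernel and parameter chosen without looking at the outputs, is a *linear* estimator. That is, it has the form $\sum_iy_iA_i$, with functions $A_i$ depending only on the inputs. No linear estimator adapts as in Theorem 2.5, even to Gaussian noise.

**Proposition 2.9.** *Let $\rho_X$ be uniform, $\tau=1/2$ and $y=f^*(x)+\mathbf 1_D(x)\zeta$, where $\zeta$ is standard normal and independent of $x$. Let $D$ be a dyadic cube of a given volume $v\asymp m^{-n/(2\gamma+n)}$. In the worst case over $D$ and $f^*\in\Lambda(L)$, the mean squared $L^2$ error of the algorithm in Theorem 2.3 is $O(m^{-1})$. That of any linear estimator is at least $c\,m^{-1+n^2/(2\gamma+n)^2}$.*

*Proof.* We have $\omega=1/2$ outside $D$, and $\omega(x,t)\ge ct$ on $D$ for $t\le1$. A weak cube inside $D$ has side $O(m^{-1/(2\gamma+n)})$. Any other weak cube has at least half of its volume outside $D$, so it has side $O(m^{-1/n})$. Hence
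$$\mathcal R_{m,2}^2\le C\big(vm^{-2\gamma/(2\gamma+n)}+m^{-2\gamma/n}\big)\le C/m,$$
and (2.6) applies.

The risk of a linear estimator, averaged over the $1/v$ positions of $D$, equals its risk under homoscedastic Gaussian noise of variance $v$. The classical minimax lower bound in that model is $c(v/m)^{2\gamma/(2\gamma+n)}$. It follows from Assouad's lemma [17] with bumps of width $(v/m)^{1/(2\gamma+n)}$. Substituting $v$ gives the claim. $\square$

## 3. Localized Error Decomposition

In Sections 3–5, the constants $C,c>0$ depend only on the quantities listed in Theorem 2.5, and on subscripts where shown.

We may generate the outputs as $y_i=\inf\{t:F_{x_i}(t)\ge U_i\}$. Here the $U_i$ are independent, uniform on $(0,1)$, and independent of the inputs. Put $\xi_i=y_i-f^*(x_i)$. By (1.1), $\xi_i\ge0$ if $U_i>\tau$, and $\xi_i\le0$ if $U_i<\tau$. Define
$$\begin{aligned}\sigma_i&=-\tau,& b_i(t)&=(t-\xi_i)_+&&\text{if }U_i>\tau,\\ \sigma_i&=1-\tau,& b_i(t)&=(\xi_i-t)_+&&\text{if }U_i<\tau.\end{aligned}$$
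The $\sigma_i$ are independent, centered, bounded by one, and independent of the inputs. A form of Knight's identity [18] reads
$$\psi_\tau(t-\xi_i)-\psi_\tau(-\xi_i)=\sigma_it+b_i(t).\tag{3.1}$$

We compare $f_{\mathbf z}$ with a function that is moved toward $f^*$ only on the support of a cutoff.

**Lemma 3.1.** *Let $u=f_{\mathbf z}-f^*$, and let $\chi:X\to[0,1]$ be smooth. Then*
$$\sum_i\chi(x_i)b_i(u(x_i))+2m\lambda\langle u,\chi u\rangle_K\le-\sum_i\sigma_i(\chi u)(x_i)-2m\lambda\langle f^*,\chi u\rangle_K+\epsilon\sum_i\chi(x_i).\tag{3.2}$$

*Proof.* Since $\gamma>s$, we have $f^*\in\mathcal H_K$ with $\|f^*\|_K\le C$. Hence $\chi u\in\mathcal H_K$. For $0<t\le1$, the function $f_{\mathbf z}-t\chi u=(1-t\chi)f_{\mathbf z}+t\chi f^*$ is pointwise a convex combination of $f_{\mathbf z}$ and $f^*$. Insert it in (1.2), use the convexity of the loss, divide by $t$ and let $t\to0$. This gives
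$$\sum_i\chi(x_i)\big[\psi_\tau^\epsilon(u(x_i)-\xi_i)-\psi_\tau^\epsilon(-\xi_i)\big]+2m\lambda\langle f_{\mathbf z},\chi u\rangle_K\le0.$$
Now apply the insensitive relation $\psi_\tau-\epsilon\le\psi_\tau^\epsilon\le\psi_\tau$ from [1], and then (3.1). $\square$

For a cube $Q\subseteq X$ of side $\ell$, let
$$\|f\|_Q^2=\ell^{-n}\int_Qf^2\,dx+\ell^{2s-n}[f,f]_Q.$$
This is the squared $K$-norm of $f|_Q$ rescaled to $X$. With $a=\frac12\min\{s-n/2,1\}$, for $x,x'\in Q$ and integers $0\le k\le N$, we have
$$\sup_Q|f|\le C\|f\|_Q,\qquad|f(x)-f(x')|\le C(|x-x'|/\ell)^a\|f\|_Q,\tag{3.3}$$
$$\int_{\{x:\ x,\,x+kh\in Q\}}|\Delta_h^kf(x)|^2dx\le C\ell^n(|h|/\ell)^{2\min\{k,s\}}\|f\|_Q^2.\tag{3.4}$$
Indeed, after rescaling and extending $f$ to $H^s(\mathbb R^n)$, (3.3) is the Sobolev embedding and (3.4) follows from Plancherel's theorem.

Fix $x_0\in X$ and let $\ell_j=8^{-j}$. Choose cubes $Q_j\subseteq X$ of side $\ell_j$ that contain $\{x\in X:|x-x_0|_\infty\le\ell_j/2\}$. Then $X=Q_0\supset Q_1\supset\cdots$.

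Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ that equals one on $[-\frac18,\frac18]^n$ and vanishes outside $[-\frac14,\frac14]^n$. Put $\chi_j=\chi((\cdot-x_0)/\ell_j)$. Then $\chi_j=1$ on $Q_{j+1}$ and $\chi_j=0$ on $X\setminus Q_j$. By scaling,
$$\|\chi_jf\|_{Q_j}\le C\|f\|_{Q_j}.\tag{3.5}$$
We measure the local energy and the size of $u$ by
$$e_j=\ell_j^{-\gamma}\|u\|_{Q_j},\qquad M_j=\max_{0\le i\le j}\ \ell_i^{-\gamma}\sup_{Q_i}|u|.$$

The first estimate below is of the Caccioppoli type familiar from elliptic regularity theory [19]. The second bounds the local regularization error.

**Proposition 3.2.** *Let $c_0=8^{-2s}$. For all $j\ge0$ and $\eta>0$,*
$$\ell_j^{-2s}\langle u,\chi_ju\rangle_K\ge c_0e_{j+1}^2-\eta e_j^2-C_\eta M_j^2,\tag{3.6}$$
$$\ell_j^{-2s}|\langle f^*,\chi_ju\rangle_K|\le Ce_j.\tag{3.7}$$

*Proof.* Write $\ell=\ell_j$, $Q=Q_j$ and $v=\chi_ju$. By (2.1) and (3.5),
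$$[u,u]_Q\le\ell^{2s}e_j^2,\qquad[v,v]_Q\le C\ell^{2s}e_j^2.\tag{3.8}$$
Since $\int uv\,dx\ge0$, for (3.6) it suffices to bound $[u,v]_X$ from below. Let $0<\theta\le1/(4N)$, and split this integral at $|h|=\theta\ell$.

Consider first $|h|>\theta\ell$. For $x\in X$, let $i\le j$ be the largest index with $x\in Q_i$. Then $\ell_i\le\max\{\ell,16|x-x_0|\}$, so
$$|u(x)|\le CM_j(\ell+|x-x_0|)^\gamma.$$
If $\Delta_h^Nv(x)\ne0$, then one of the points $x+kh$, $0\le k\le N$, lies in the support of $\chi_j$. Hence $|\Delta_h^Nu(x)|\le CM_j(\ell+|h|)^\gamma$. Also,
$$\int|\Delta_h^Nv(x)|\,dx\le2^N\ell^n\sup_Q|u|.\tag{3.9}$$
Because $\gamma<2s$, this part of $[u,v]_X$ is at most, in absolute value,
$$CM_j^2\ell^{n+\gamma}\int_{|h|>\theta\ell}\frac{(\ell+|h|)^\gamma}{|h|^{n+2s}}\,dh=C_\theta M_j^2\ell^{2s}.$$

Now let $|h|\le\theta\ell$. Then $\Delta_h^Nv(x)=0$ unless $(x,h)\in D(Q)$. On $D(Q)$, the Leibniz rule gives
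$$\Delta_h^Nv(x)=\chi_j(x)\Delta_h^Nu(x)+R(x,h),\qquad R(x,h)=\sum_{k=1}^N\binom Nk\Delta_h^k\chi_j(x)\,\Delta_h^{N-k}u(x+kh).$$
Let $\zeta=\min\{N-s,1\}>0$. We have $|\Delta_h^k\chi_j|\le C(|h|/\ell)^k$, and $k+\min\{N-k,s\}\ge s+\zeta$ for $k\ge1$. So (3.4) yields
$$\iint_{D(Q),\,|h|\le\theta\ell}R^2\,\frac{dx\,dh}{|h|^{n+2s}}\le C\theta^{2\zeta}\ell^{n-2s}\|u\|_Q^2=C\theta^{2\zeta}\ell^{2s}e_j^2.$$
By the Cauchy–Schwarz inequality and (3.8), $R$ contributes at most $C\theta^\zeta\ell^{2s}e_j^2$ in absolute value.

The remaining integrand $\chi_j|\Delta_h^Nu|^2$ is nonnegative, and $\chi_j=1$ on $Q_{j+1}$. Its integral is therefore at least $[u,u]_{Q_{j+1}}$ minus the part of $[u,u]_{Q_{j+1}}$ with $|h|>\theta\ell$. That part is at most $C_\theta M_j^2\ell^{2s}$. By the definition of $\|\cdot\|_{Q_{j+1}}$,
$$[u,u]_{Q_{j+1}}\ge\ell_{j+1}^{2s}e_{j+1}^2-CM_j^2\ell^{2s}.$$
Choosing $\theta$ with $C\theta^\zeta\le\eta$ proves (3.6).

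For (3.7), take $\theta=1/(4N)$ and note that $\sup_Q|u|\le C\ell^\gamma e_j$. First,
$$\Big|\int f^*v\,dx\Big|\le C\ell^{n+\gamma}e_j\le C\ell^{2s}e_j.$$
Next, by (3.9) and $|\Delta_h^Nf^*|\le L|h|^\gamma$, the part of $[f^*,v]_X$ with $|h|>\theta\ell$ is bounded by $C\ell^{n+\gamma}e_j\ell^{\gamma-2s}=C\ell^{2s}e_j$. The other part is bounded by $[f^*,f^*]_Q^{1/2}[v,v]_Q^{1/2}$. Since $\gamma>s$,
$$[f^*,f^*]_Q\le L^2\ell^n\int_{|h|\le\sqrt n\,\ell}|h|^{2\gamma-n-2s}dh\le C\ell^{2s}.$$
Together with (3.8), this proves (3.7). $\square$

## 4. Estimating Sample Error on Cubes

Call a family of nonnegative random variables *tame* if, for every $k$, their $k$-th moments are bounded by a constant $C_k$. In particular, the bound is uniform in $m$, in the conditional distributions and in the cubes involved. Products and positive powers of tame variables are tame. By Minkowski's inequality, so are their combinations with nonnegative deterministic weights of bounded sum.

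**Lemma 4.1.** *For cubes $Q\subseteq X$ with $m|Q|\ge1$, the variables*
$$T_Q=1+\frac{\#\{i:x_i\in Q\}}{m|Q|}+\frac1{\sqrt{m|Q|}}\sup_{\|v\|_Q\le1}\Big|\sum_{x_i\in Q}\sigma_iv(x_i)\Big|$$
*are tame.*

*Proof.* The count $I=\#\{i:x_i\in Q\}$ is binomial with mean at most $\kappa m|Q|$, so $I/(m|Q|)$ is tame.

Condition on the inputs. By (3.3), the supremum is the norm of a sum of $I$ independent centered vectors in a Hilbert space, each of norm at most $C$. Its second moment is at most $CI$. The bounded differences inequality then bounds its $k$-th moment by $C_kI^{k/2}$. $\square$

Next we count the observations close to the quantile. For a dyadic cube $P$, let
$$I_P^\pm=\#\{i:x_i\in P,\ 0<\pm(U_i-\tau)<\omega(x_i,\ell_P^\gamma)\},\qquad I_P=\min\{I_P^+,I_P^-\}.$$
By Definition 2.2, an index counted in $I_P^\pm$ satisfies $0\le\pm\xi_i\le\ell_P^\gamma$. Therefore
$$\sum_{x_i\in P}b_i(u(x_i))\ge\ell_P^\gamma I_P\qquad\text{if }u\ge2\ell_P^\gamma\text{ on }P\ \text{ or }\ u\le-2\ell_P^\gamma\text{ on }P.\tag{4.1}$$

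**Lemma 4.2.** *For dyadic cubes $P$, the variables*
$$W_P=\frac{1+S(P)}{1+I_P/\sqrt{m|P|}}$$
*are tame.*

*Proof.* If $m|P|<1$, then $W_P\le1+\kappa$. Otherwise, both $I_P^\pm$ are binomial with mean $\mu=\sqrt{m|P|}\,S(P)\ge S(P)$. When $I_P\ge\mu/2$, we have $W_P\le2$. By the Chernoff bound, the opposite event has probability at most $2e^{-S(P)/8}$. Hence
$$\mathbf EW_P^k\le2^k+2(1+S(P))^ke^{-S(P)/8}\le C_k.\qquad\square$$

**Lemma 4.3.** *Every dyadic cube $P$ contains a weak cube of side at least $\frac12\ell_P(1+S(P))^{-2/n}$.*

*Proof.* Some child $P'$ of $P$ carries at most the fraction $2^{-n}$ of $\int_P\omega(x,\ell_P^\gamma)\,d\rho_X$. Since $\omega$ is nondecreasing in $t$, it follows that $S(P')\le2^{-n/2}S(P)$. Repeat this step $\lceil\frac2n\log_2(1+S(P))\rceil$ times. $\square$

## 5. Deriving Error Bounds by Iteration over Scales

In [1], an iteration shrinks the radius of a ball in $\mathcal H_K$. Our iteration shrinks a cube around $x_0$. It can stop early only if there is a weak cube of comparable size nearby, or if a tame variable is large.

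Let $\lambda$ and $\epsilon$ be as in Theorem 2.5. Let $J\ge0$ be the largest integer with $\ell_J\ge\max\{m^{-1/n},\tilde\epsilon^{1/\gamma}\}$. For $j\le J$, we have
$$m\ell_j^n\ge1,\qquad\epsilon\sqrt m\,\ell_j^{\,n-2s}\le1.\tag{5.1}$$
Write $T_j=T_{Q_j}$ and
$$B_j=\frac1{\sqrt m\,\ell_j^{2s}}\sum_{x_i\in Q_j}b_i(u(x_i))\ge0.$$

**Lemma 5.1.** *We have $e_0\le CT_0$. For $0\le j<J$,*
$$B_{j+1}+e_{j+1}^2\le\tfrac12e_j^2+C(M_j^2+T_j^2).\tag{5.2}$$

*Proof.* Take the cutoff identically one in (3.2), and divide by $\sqrt m=m\lambda$. This gives $2e_0^2\le T_0e_0+Ce_0+1$, and the first claim follows.

Now take the cutoff $\chi_j$, and divide (3.2) by $\sqrt m\,\ell_j^{2s}$. By (3.6), the left side is at least
$$c_0B_{j+1}+2c_0e_{j+1}^2-2\eta e_j^2-2C_\eta M_j^2.$$
The three terms on the right are at most $CT_je_j$, $Ce_j$ and $T_j$, by (3.5), (3.7) and (5.1) respectively. Choose $\eta=c_0/8$ and apply Young's inequality. $\square$

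Let $j_0\ge0$ be the least integer with $\sqrt n\,\ell_{j_0}\le d$, and set
$$\Theta=1+\ell_{j_0}^{-\gamma}\sup_X|u|,\qquad V_j^2=\Theta^2+\sum_{i=0}^j2^{i-j}T_i^2\quad(j\le J).$$
These variables are tame, because $\sup_X|u|\le Ce_0\le CT_0$. Note that $M_{j_0}\le\Theta$.

For $j_0<j\le J$, let $\Omega_j$ be the event that $j$ is the first index with $M_j>\Theta$. Iterating (5.2) gives
$$B_j+e_j^2\le CV_j^2\qquad\text{on }\Omega_j.\tag{5.3}$$
Let $g_j$ be the largest side of a weak cube contained in $Q_j$. This number is positive and deterministic.

**Lemma 5.2.** *For $j_0<j\le J$ and every $k>0$, we have $\operatorname{Prob}(\Omega_j)\le C_k(g_j/\ell_j)^k$.*

*Proof.* On $\Omega_j$ there is a point $x'\in Q_j$ with $|u(x')|>\ell_j^\gamma$. By (3.3) and (5.3),
$$|u(x)-u(x')|\le CV_j(|x-x'|/\ell_j)^a\ell_j^\gamma,\qquad x\in Q_j.$$
Hence, for a small constant $c$, there is a subcube of $Q_j$ of side $cV_j^{-1/a}\ell_j$ on which $u$ has one sign and $|u|\ge\ell_j^\gamma/2$. This subcube contains a dyadic cube $P$ of at least a quarter of its side. Decreasing $c$ if necessary, we obtain
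$$\ell_j/\ell_P\le CV_j^{1/a},\qquad2\ell_P^\gamma\le\ell_j^\gamma/2.\tag{5.4}$$
By (4.1) and (5.3), $\ell_P^\gamma I_P\le CV_j^2\sqrt m\,\ell_j^{2s}$. Equivalently,
$$I_P/\sqrt{m|P|}\le CV_j^2(\ell_j/\ell_P)^{2s}.$$

The cube $P$ is random, so we introduce
$$W_j^*=\sum_{P'\subseteq Q_j\text{ dyadic}}(\ell_{P'}/\ell_j)^{n+1}W_{P'}.$$
The weights sum to at most two, so $W_j^*$ is tame. We now have
$$1+S(P)=W_P\big(1+I_P/\sqrt{m|P|}\big)\le CW_j^*V_j^2(\ell_j/\ell_P)^{2s+n+1}.$$
Lemma 4.3 and (5.4) show that, on $\Omega_j$,
$$\ell_j/g_j\le2(\ell_j/\ell_P)(1+S(P))^{2/n}\le CV_j^C(W_j^*)^{2/n}.$$
The last expression is tame and the first is deterministic. Markov's inequality completes the proof. $\square$

*Proof of Theorem 2.5.* Let $\delta=\delta(x_0)$ be the maximum in (2.5). The critical cube containing $x_0$ shows, by (2.4), that $m^{-\gamma/n}\le C\delta$.

If none of the events $\Omega_j$ occurs, then $M_J\le\Theta$, and
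$$|u(x_0)|\le\Theta\ell_J^\gamma\le C\Theta(\delta+\tilde\epsilon).$$
On $\Omega_j$, (3.3) and (5.3) give $|u(x_0)|\le CV_j\ell_j^\gamma$. By the Cauchy–Schwarz inequality and Lemma 5.2 with exponent $4k(A+\gamma)$,
$$\mathbf E|u(x_0)|^k\le C(\delta+\tilde\epsilon)^k+C\sum_{j_0<j\le J}\ell_j^{\gamma k}(g_j/\ell_j)^{2k(A+\gamma)}.\tag{5.5}$$

A weak cube of side $g_j$ in $Q_j$ lies in a critical cube $P$ with $\ell_P\ge g_j$ and $\operatorname{dist}(x_0,P)\le\sqrt n\,\ell_j\le d$. Consequently,
$$\delta\ge g_j^\gamma(1+\sqrt n\,\ell_j/g_j)^{-A}\ge c\,\ell_j^\gamma(g_j/\ell_j)^{A+\gamma}.$$
The sum in (5.5) is therefore at most
$$C\sum_j\ell_j^{\gamma k}\min\{1,\delta\ell_j^{-\gamma}\}^{2k}\le C\delta^k.$$
This proves (2.5).

For (2.6), we may assume $k\ge r$. Minkowski's integral inequality and (2.5), with $d=1$ and $A=(n+1)/r$, give
$$\big(\mathbf E\|u\|_r^k\big)^{r/k}\le C\tilde\epsilon^{\,r}+C\sum_{P\in\mathcal P_m(\rho)}\ell_P^{\gamma r}\int_X\Big(1+\frac{\operatorname{dist}(x,P)}{\ell_P}\Big)^{-n-1}dx.$$
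Each integral is at most $C|P|$, which proves (2.6).

Finally, $\epsilon\le m^{-\gamma/n}$ implies $\tilde\epsilon\le m^{-\gamma/n}$. By (2.4), this is absorbed by the first term in both bounds. $\square$

## 6. Lower Bounds and Explicit Rates

Constants may now also depend on $\tau$ and on the fixed parameters of the theorem being proved.

Let $\varphi$ be a fixed nonzero smooth function supported in $(-\frac12,\frac12)^n$. For a cube $P$ with center $c_P$, write $\varphi_P=\varphi((\cdot-c_P)/\ell_P)$. There is a constant $c_1=c_1(\varphi)\in(0,1]$ such that, for every finite family of nonoverlapping cubes,
$$c_1\sum_P\ell_P^\gamma\varphi_P\in\Lambda(L).\tag{6.1}$$
Indeed, an $N$-th difference involves at most $N+1$ of the bumps, and
$$\ell_P^\gamma|\Delta_h^N\varphi_P|\le C\ell_P^\gamma\min\{1,|h|/\ell_P\}^N\le C|h|^\gamma.$$

**Lemma 6.1.** *Let $\mathcal P$ be a finite family of nonoverlapping dyadic cubes. For $P\in\mathcal P$, let $P^\circ$ be the concentric cube of volume $|P|/(2\kappa^2)$, and let $w_P=2\kappa/\sqrt{m|P|}$. There is a finite set of measures $\rho'$, with marginal $\rho_X$ and quantile functions in $\Lambda(L)$, that has the following properties.*

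*(i) If $x\in P^\circ$ and $t<\ell_P^\gamma$ for some $P\in\mathcal P$, then $\omega_{\rho'}(x,t)\ge\min\{w_P,\bar\tau\}$. For all other $(x,t)$, we have $\omega_{\rho'}(x,t)=\bar\tau$.*

*(ii) Every estimator satisfies $\max_{\rho'}\mathbf E_{\rho'}\|\hat f-f_{\rho',\tau}\|_r^r\ge c\sum_{P\in\mathcal P}|P|\,\ell_P^{\gamma r}$.*

*Proof.* Choose $0\le\varphi\le1$ so that $\varphi_P$ is supported in $P^\circ$, and put $f_P=c_1\ell_P^\gamma\varphi_P$. For each $\mathcal A\subseteq\mathcal P$, define $\rho^{\mathcal A}$ as follows. Outside the cubes $P^\circ$, let $y=0$. For $x\in P^\circ$, let $y$ be $f_P(x)$ times a Bernoulli variable with mean
$$\min\{1-\tau+w_P,1\}\ \text{ if }P\in\mathcal A,\qquad\max\{1-\tau-w_P,0\}\ \text{ if }P\notin\mathcal A.$$
The unique quantile function is $\sum_{P\in\mathcal A}f_P$, which lies in $\Lambda(L)$ by (6.1). Property (i) follows from Definition 2.2 and $0\le f_P\le\ell_P^\gamma$.

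The squared Hellinger distance between the two Bernoulli laws is at most $Cw_P^2$. For $w_P\le\bar\tau/2$, this holds because both means lie in $[\bar\tau/2,1-\bar\tau/2]$. For larger $w_P$, it is trivial.

Suppose that two sets $\mathcal A$ differ only in $P$. The Hellinger affinity of the corresponding measures is at least $1-Cw_P^2\rho_X(P^\circ)\ge1-C/m$. It is also at least $1-\rho_X(P^\circ)\ge1/2$. So the affinity of their $m$-fold products is bounded below, and the total variation distance of the products is at most $1-c$. For any function $f$,
$$\int_{P^\circ}\big(|f|^r+|f-f_P|^r\big)\,d\rho_X\ge2^{-r}\int f_P^r\,d\rho_X\ge c|P|\ell_P^{\gamma r}.$$
Averaging over $\mathcal A$ and summing over $P$, as in Assouad's lemma [17], gives (ii). $\square$

*Proof of Theorem 2.7.* Apply Lemma 6.1 to $\mathcal P=\mathcal P_m(\rho)$. We only need to check that the resulting measures satisfy $\rho'\preceq\rho$.

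Since $P$ is weak,
$$\int_P\omega_\rho(x,\ell_P^\gamma)\,d\rho_X\le\sqrt{|P|/m}\le\tfrac12w_P\,\rho_X(P).$$
By Markov's inequality, the set $A_P=\{x\in P:\omega_\rho(x,\ell_P^\gamma)\le w_P\}$ satisfies
$$\rho_X(A_P)\ge\tfrac12\rho_X(P)\ge\rho_X(P^\circ).$$
The sets $A_P$ are disjoint up to null sets. Hence we can couple two points $x,x'$ of law $\rho_X$ so that $x\in A_P$ whenever $x'\in P^\circ$. Property (i), the monotonicity of $\omega_\rho$ in $t$, and $\omega_\rho\le\bar\tau$ then give $\omega_{\rho'}(x',t)\ge\omega_\rho(x,t)$ for all $t$. This proves (2.7).

A noise class that contains $\rho$ contains every $\rho'\preceq\rho$. So (2.8) follows from (2.6) and (2.7). $\square$

*Proof of Theorem 2.8.* Let the noise be uniform on $[-\tau w,(1-\tau)w]$, where $w=m^{-\beta}$ and $\beta>0$. Define
$$h=(w/\sqrt m)^{1/(2s)}=m^{-(1/2+\beta)/(2s)},\qquad H=(\lambda w)^{1/(2s')}=m^{-(\alpha+\beta)/(2s')}.$$
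Because $(s',\alpha)\ne(s,1/2)$, the two exponents agree for at most one $\beta$. Because $\alpha\le1$ and $s,s'>n/2$, we can fix a small $\beta$ for which they differ and both $mh^n$ and $mH^n$ tend to infinity.

Here $\omega(x,t)=\min\{t/w,\bar\tau\}$, so $S(P)=\min\{(\ell_P/h)^{2s},\bar\tau\sqrt{m|P|}\}$. Hence $\mathcal R_{m,2}\le h^\gamma$ for large $m$, whatever $f^*$ is.

By (3.1), $f_{\mathbf z}$ minimizes
$$\Psi(f)=\frac wm\sum_i\sigma_if(x_i)+\frac wm\sum_ib_i\big((f-f^*)(x_i)\big)+H^{2s'}\|f\|_{K'}^2.$$
If $|t'|\le t$, then $0\le b_i(t')\le t\,\mathbf 1\{|\xi_i|\le t\}$. So the middle term has expectation at most $2t^2$ for any $f$, possibly random, with $\sup|f-f^*|\le t$.

For $0<\ell\le1$, the Sobolev interpolation inequality gives
$$\sup|f|\le C\ell^{-n/2}\big(\|f\|_2^2+\ell^{2s'}\|f\|_{K'}^2\big)^{1/2}.$$
The Hilbert space argument of Lemma 4.1 then provides a variable $T$, with $\mathbf ET^2\le C$ uniformly in $\ell$, such that for all $f$,
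$$\Big|\sum_i\sigma_if(x_i)\Big|\le T\sqrt m\,\ell^{-n/2}\big(\|f\|_2+\ell^{s'}\|f\|_{K'}\big).$$
Take $\ell=\theta H$ with $0<\theta\le1$, and put $\delta=w/\sqrt{mH^n}=h^\gamma(h/H)^{n/2}$. By Young's inequality,
$$\Psi(f)\ge\tfrac12H^{2s'}\|f\|_{K'}^2-T\delta\theta^{-n/2}\|f\|_2-T^2\delta^2\theta^{2s'-n}.\tag{6.2}$$

*Case 1: $H/h\to0$.* Take $f^*=0$. Partition $X$ into equal dyadic cubes $P$ of side comparable to $H$, and let $Z_P=\sum_i\sigma_i\varphi_P(x_i)$. Then $\mathbf EZ_P^2\asymp mH^n$ and $\mathbf EZ_P^4\le C(mH^n)^2$. By Hölder's inequality, $\mathbf E|Z_P|\ge c\sqrt{mH^n}$.

Consider $f=-c_2\delta\sum_P\operatorname{sign}(Z_P)\varphi_P$. Interpolation between integer orders gives $\|f\|_{K'}\le Cc_2\delta H^{-s'}$. For a small constant $c_2$, it follows that
$$\mathbf E\Psi(f_{\mathbf z})\le\mathbf E\Psi(f)\le-cc_2\delta^2+Cc_2^2\delta^2\le-c_3\delta^2,\qquad c_3>0.$$
Combining this with (6.2),
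$$c_3\delta^2\le C\delta\theta^{-n/2}\big(\mathbf E\|f_{\mathbf z}\|_2^2\big)^{1/2}+C\delta^2\theta^{2s'-n}.$$
A small fixed $\theta$ gives $\mathbf E\|f_{\mathbf z}\|_2^2\ge c\delta^2=ch^{2\gamma}(h/H)^n$.

*Case 2: $H/h\to\infty$.* Partition $X$ into equal dyadic cubes of side $\ell\asymp\sqrt{hH}$. Take $f^*=c_1\ell^\gamma\sum_P\varphi_P$, where $\varphi$ is a partial derivative of integer order $k\ge s'$ of a smooth bump. Then $\|f^*\|_2\asymp\ell^\gamma$ and $\|f^*\|_{H^{-k}(\mathbb R^n)}\le C\ell^k\|f^*\|_2$. By interpolation and duality,
$$\Big|\int ff^*dx\Big|\le C\ell^{s'}\|f\|_{K'}\|f^*\|_2.$$
Hence
$$\|f^*\|_2\le\|f_{\mathbf z}-f^*\|_2+C\ell^{s'}\|f_{\mathbf z}\|_{K'}.\tag{6.3}$$

Write $\mathcal E=\mathbf E\|f_{\mathbf z}-f^*\|_2^2$. We have $\mathbf E\Psi(f_{\mathbf z})\le\mathbf E\Psi(0)\le C\ell^{2\gamma}$, and $\delta\le\ell^\gamma$ for large $m$. So (6.2) with $\theta=1$ gives
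$$H^{2s'}\,\mathbf E\|f_{\mathbf z}\|_{K'}^2\le C(\ell^{2\gamma}+\mathcal E).$$
By (6.3),
$$c\ell^{2\gamma}\le2\mathcal E+C(\ell/H)^{2s'}(\ell^{2\gamma}+\mathcal E).$$
Since $\ell/H\to0$, we obtain $\mathcal E\ge c\ell^{2\gamma}\ge ch^{2\gamma}(H/h)^\gamma$.

In both cases, the risk exceeds $h^{2\gamma}$ by a positive power of $m$. $\square$

It remains to derive the special case stated first.

*Proof of Theorem 2.3.* (a) If $P$ is weak, then (2.2) gives
$$\frac1{|P|}\int_Pg^{-1}dx\le\frac\kappa{\sqrt m\,\ell_P^\nu}.$$
For $p=\infty$, this implies $\ell_P\le Cm^{-1/(2\nu)}$, and (2.6) gives (2.3).

For $p<\infty$, Jensen's inequality gives $\int_Pg^p\,dx\ge|P|(\sqrt m\,\ell_P^\nu/\kappa)^p$. Summing over the critical cubes,
$$\sum_P|P|\,\ell_P^{\nu p}\le Cm^{-p/2}.\tag{6.4}$$
If $\gamma r\le\nu p$, then $\sum_P|P|=1$ and Jensen's inequality yield $\mathcal R_{m,r}\le Cm^{-\gamma/(2\nu)}$. If $\gamma r>\nu p$, we use that (6.4) forces $\ell_P\le Cm^{-1/(2\nu+2n/p)}$. Then
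$$\mathcal R_{m,r}^r\le Cm^{-p/2}\max_P\ell_P^{\gamma r-\nu p}\le Cm^{-(\gamma r+n)/(2\nu+2n/p)}.$$
In both cases $\mathcal R_{m,r}\le Cm^{-\vartheta}$, and (2.3) follows from (2.6).

For sharpness, note that the measures of Lemma 6.1 satisfy (2.2) with
$$g=\bar\tau^{-1}+\sum_{P\in\mathcal P}\sqrt m\,\ell_P^\nu\,\mathbf 1_{P^\circ}.$$
Take $\mathcal P$ to be either all dyadic cubes of one side $\asymp m^{-1/(2\nu)}$, or a single dyadic cube of side $\asymp m^{-1/(2\nu+2n/p)}$. In both cases, $\|g\|_p$ is bounded independently of $m$. Lemma 6.1(ii) then gives the two exponents in (2.3).

(b) Choose $d$ so that the neighborhood contains all points of $X$ within distance $2d$ of $x_0$. Every critical cube $P$ with $\operatorname{dist}(x_0,P)\le d$ has at least a fixed fraction of its volume in the neighborhood. Hence $1\ge S(P)\ge c\sqrt m\,\ell_P^\nu$, and (2.5) gives the claim. $\square$
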